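# Optimal Evasion from an Intermittently Sensing Pursuer That Is Free to Turn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar pursuit-evasion game in which a Pursuer with unit top speed and unit capture radius may measure the Evader's location $n$ times. The Evader has top speed $\mu<1$ and starts at distance $d$. The payoff is the distance at the last measurement, or zero after capture. Maity, Von Moll, Shishika and Dorothy solved one stage of this game for a Pursuer confined to a straight line. We allow any number of stages and arbitrary Pursuer paths. The best payoff that the Pursuer can guarantee is exactly $\mu^n d$ whenever $\mu^{n+1}d\ge1$. As a consequence, the number of measurements needed to force capture is determined to within one, for all $\mu$ and $d$. At shorter range, turning strictly helps the Pursuer, and we locate the transition with a relative error that vanishes as $\mu\to0$ and as $\mu\to1$. Finally, when $\mu^nd$ exceeds a constant depending only on $\mu$, we construct a Nash equilibrium of the whole game, in which the Evader randomizes.

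## I. Introduction

Most pursuit-evasion games assume that each player sees the other at all times. Maity, Von Moll, Shishika and Dorothy [1] proposed a model in which the Pursuer ($P$) has only two limited means of locating the Evader ($E$):

- a passive sensor, which covers a disk around $P$ that $E$ must not enter;
- an active sensor, which has unlimited range but is expensive to use.

They solved the stage between two active measurements, assuming that $P$ travels at full speed along a given line. If this line points at $E$, who has speed ratio $\mu$ and starts at distance $d\ge1/\mu$ capture radii, their equilibrium [1, Thm. 3] has value $\mu d$. The game with several measurements was left open. The straight-line assumption is substantial, because a Pursuer who turns can sweep its disk through the region where $E$ may be hiding.

Pursuit with few observations goes back at least to Chernousko and Melikyan [2]. Ref. [3] gives a self-triggered sensing rule. Ref. [4] improves it by sending $P$ to the last measured location of $E$, which achieves capture with $\lfloor\ln d/\ln(1/\mu)\rfloor$ measurements. The fixed-horizon equilibrium analysis of [4] also keeps $P$ on a line between measurements (its Assumption 2). Ref. [5] treats a variant in which $E$ has an escort. Sweeping has been studied separately. Ref. [6] clears a disk using spiral and straight segments, and [7] obtains the limiting radius $1/(\pi\mu)$ for a line sensor by comparing the swept area with isoperimetric growth; see also [8]. We use both ideas, and our constant $1/\pi$ comes from them. They concern whether a region can be cleared, whereas the present game requires the exact distance that $E$ can secure at every possible stopping time.

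This paper removes both the straight-line and the single-stage restrictions of [1], and treats two versions of the resulting game with $n$ measurements:

1. **Stackelberg game.** $P$ announces its strategy and $E$ responds. We give explicit thresholds $1/\mu<D_-<D_+\le1/\mu^2$, both within $4/\mu$ of $1/(\pi\mu^2)$. The value is $\mu^nd$ if $\mu^{n-1}d\ge D_+$, and $P$ can force capture if $\mu^{n-1}d\le D_-$ (Theorem 1). We do not determine the value between the thresholds.
2. **Nash game.** $E$ sees only what $P$ has done so far. If $\mu^nd$ exceeds a constant depending only on $\mu$, a randomized strategy still secures $\mu^nd$ in expectation, and this yields an equilibrium (Theorem 2).

## II. Problem Formulation

The locations $\mathbf x_P(t),\mathbf x_E(t)\in\mathbb R^2$ are Lipschitz functions of time with
$$\|\dot{\mathbf x}_P\|\le1,\qquad\|\dot{\mathbf x}_E\|\le\mu,\qquad0<\mu<1.$$
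Thus either player may slow down. *Capture* occurs if $\|\mathbf x_E-\mathbf x_P\|<1$ at some time. The initial locations are known to both players and are at distance $d\ge1$.

$P$ measures $\mathbf x_E$ at $n\ge1$ instants of its choice, and the last measurement ends the game. The payoff $J$, which $E$ maximizes and $P$ minimizes, is $0$ if capture has occurred and is the final distance otherwise.

The measurements divide the game into $n$ *stages*. The passive sensor reports nothing before capture. A strategy of $P$ therefore selects, as a function of the earlier readings, a finite duration $T\ge0$ and a path for the next stage. The Stackelberg value is
$$V_n(d)=\inf_{\text{strategies of }P}\ \sup_{\text{paths of }E}J.$$
Since $J$ is either $0$ or at least $1$, the equality $V_n(d)=0$ means that $P$ can force capture.

In *direct pursuit*, the strategy of [4], $P$ runs at full speed to the last known location of $E$ and measures on arrival. A stage that starts at distance $x$ then lasts $x$ time units and ends at distance at most $\mu x$. Hence direct pursuit guarantees
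$$J\le\mu^nd.\tag{1}$$

Throughout, $\rho=1/\mu$ and $\sigma=\sqrt{1-\mu^2}$. With $\varepsilon=\frac14(1-\mu)e^{-8\mu/\sigma}$, the two thresholds are
$$D_-=\max\Big\{\frac{1+\varepsilon}{\mu},\ \frac1{\pi\mu^2}-\frac4\mu\Big\},\qquad D_+=\min\Big\{\frac1{\mu^2},\ \frac1{\pi\mu^2}+\frac4\mu\Big\}.$$

## III. Basic Geometric Facts

Consider one stage with $\mathbf x_P(0)=(0,0)$ and $\mathbf x_E(0)=(d,0)$, and fix a path of $P$ on $[0,\infty)$. Let $A(t)$ be the set of points that $E$ can occupy at time $t$ without having been captured. It is compact by the Arzelà–Ascoli theorem. Let
$$M(t)=\max_{\mathbf a\in A(t)}\|\mathbf a-\mathbf x_P(t)\|,$$
with $M(t)=0$ if $A(t)$ is empty. Then $V_1(d)$ is the infimum of $M(T)$ over all paths and all $T$. We write $q=\mu d$ for the distance that $E$ aims to secure, $B(\mathbf c,r)$ for a closed disk, and $|\cdot|$ for the area of a set.

**Lemma 1.** Let $d'\ge d$ and $0\le T_0\le\infty$.

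(i) If $V_1(d')=0$, then $V_1(d)=0$.

(ii) Suppose that, from distance $d$, every path satisfies $M(T)\ge\mu d$ for all finite $T\le T_0$. Then, from distance $d'$, every path satisfies $M(T)\ge\mu d'$ for these $T$.

*Proof:* Multiply all lengths and times by $d/d'\le1$. The game from $d'$ becomes the game from $d$ with capture radius $d/d'$. Reducing the capture radius only enlarges the sets $A(t)$. ∎

**Lemma 2.** Let $s\le t$.

(i) If $\mathbf a\in A(s)$, $\|\mathbf b-\mathbf a\|\le\mu(t-s)$ and $\|\mathbf b-\mathbf x_P(s)\|\ge1+t-s$, then $\mathbf b\in A(t)$.

(ii) $M(t)\ge M(s)-(1-\mu)(t-s)$ whenever the right side is at least $1$.

*Proof:* Let $E$ move uniformly from $\mathbf a$ to $\mathbf b$. At time $t'\in[s,t]$ its distance from $\mathbf x_P(s)$ is at least $1+t-s-\mu(t-t')\ge1+t'-s$, while $P$ is within $t'-s$ of that point. This proves (i). For (ii), start from a farthest point of $A(s)$, run directly away from $\mathbf x_P(s)$, and apply (i). ∎

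The equilibrium heading in [1] is $\cos^{-1}\mu$. We use it together with its mirror image. Put
$$\mathbf u_\pm=(\mu,\pm\sigma),\qquad\mathbf y_\pm(t)=(d,0)+\mu t\,\mathbf u_\pm.$$
Let $t_1\le\infty$ be the first time at which one of $\mathbf y_\pm$ is at distance $1$ from $P$.

**Lemma 3.** Let $q>1$. Then $t_1\ge d-1$, and
$$M(T)\ge q\qquad\text{for }T\le t_1+\frac{q-1}{1-\mu}.\tag{2}$$
If $d=\rho^2$ and $t_1<\infty$, then also
$$\mu t_1\ge\sqrt{\rho^2+1},\qquad M(t_1)^2\ge1+4(\rho-1)\sqrt{\rho^2+1}.\tag{3}$$

*Proof:* Write $\mathbf x_P(t)=(x,y)$, so that $x\le t$. The first coordinate of $\mathbf y_\pm$ is at least $d$, which gives $t_1\ge d-1$. Moreover,
$$\|\mathbf y_\pm-\mathbf x_P\|\ge\mathbf u_\pm\cdot(\mathbf y_\pm-\mathbf x_P)=q+\mu(t-x)\mp\sigma y\ge q\mp\sigma y.\tag{4}$$
The two distances therefore sum to at least $2q$. Both points lie in $A(t)$ for $t\le t_1$. Hence $M(t)\ge q$ for $t\le t_1$, and $M(t_1)\ge2q-1$ if $t_1<\infty$. Lemma 2(ii) now gives (2).

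Let $d=\rho^2$, so that $q=\rho$ and $\|\mathbf y_\pm(t)\|^2=d^2+2t+\mu^2t^2$. At $t_1$ this is at most $(1+t_1)^2$. Thus $\sigma^2t_1^2\ge d^2-1$, which is the first inequality of (3).

By symmetry, assume that $\mathbf y_+$ is at distance $1$ from $P$ at time $t_1$. Then (4) gives $\sigma y\ge\rho-1$, and
$$\|\mathbf y_--\mathbf x_P\|^2=\|\mathbf y_+-\mathbf x_P\|^2+4\mu t_1\sigma y\ge1+4(\rho-1)\sqrt{\rho^2+1}.\qquad∎$$

## IV. Distances from which Capture is Guaranteed

A Pursuer moving on a straight line cannot force capture in one stage when $d\ge1/\mu$ [1, Lemma 3]. Turning extends this range at every speed ratio, and extends it by an unbounded factor as $\mu\to0$.

**Lemma 4.** If $d\le D_-$, then $V_1(d)=0$.

*Proof:* See Appendix A. ∎

The next two sections show that no path improves on direct pursuit once $d\ge D_+$.

## V. Evasion by Restarting

When $E$ is fast, $P$ cannot touch one of the points $\mathbf y_\pm$ without giving up all of its progress toward the other.

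**Lemma 5.** If $\rho\le4/3$ and $d=\rho^2$, then $M(T)\ge q$ for every path and every $T$.

*Proof:* For $\rho\le4/3$ we have $(\rho+1)\sqrt{\rho^2+1}\le35/9<4$. Multiplying by $(\rho-1)\sqrt{\rho^2+1}$ gives $\rho^4-1\le4(\rho-1)\sqrt{\rho^2+1}$. By (3), if $t_1<\infty$, then $t_1\ge d$ and $M(t_1)\ge d$.

We prove the claim for all paths and all $T\le kd$ by induction on $k$. The case $k=0$ is trivial. Let $T\le(k+1)d$. If $T\le t_1$, use (2). Otherwise, $E$ can be at a distance $d'\ge d$ from $P$ at time $t_1$, with $T-t_1\le kd$ remaining. The induction hypothesis and Lemma 1(ii) give $M(T)\ge\mu d'\ge q$. ∎

## VI. Evasion by Area Growth

For a slower Evader we follow the area of $A(t)$ through the quantity
$$R(t)=\sqrt{1+|A(t)|/\pi}.$$
This is the radius of a disk with the same area as $A(t)\cup B(\mathbf x_P(t),1)$. We show that (i) $R$ reaches a definite size before $P$ can interfere, (ii) above a critical size it keeps growing, and (iii) a large enough $R$ shortly before time $T$ implies $M(T)\ge q$. Lemma 3 covers the stopping times that come too early for this argument.

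### A. Phase I: The Initial Area

By Lemma 2(i) with $s=0$, the set $A(t)$ contains the whole disk $B((d,0),\mu t)$ at $t=(d-1)/(1+\mu)$. At $t=d-1$ it contains the right half of the corresponding disk. Hence $R(t_a)\ge R_a$ for each of the pairs
$$t_a=\frac{d-1}{1+\mu},\qquad R_a=\sqrt{1+\mu^2t_a^2},\tag{5}$$
$$t_a=d-1,\qquad R_a=\sqrt{1+\mu^2t_a^2/2}.\tag{6}$$

### B. Phase II: Growth of the Area

Let $\alpha=\cos^{-1}\mu$, and define the critical radius
$$R_*=1+\frac{\tan\alpha-\alpha}{\pi}\le1+\frac1{\pi\mu}.\tag{7}$$

**Lemma 6.** Let $r$ solve $\dot r=\mu(1-R_*/r)$ with $R_*<r(s)\le R(s)$. Then $R(t)\ge r(t)$ for all $t\ge s$.

*Proof:* Let $h=(t-s)/N$ and $\mathbf p_k=\mathbf x_P(s+kh)$. Set $A_0=A(s)$, and obtain $A_{k+1}$ from $A_k+B(0,\mu h)$ by deleting the open unit disk around $\mathbf p_{k+1}$. Put $K_k=A_k\cup B(\mathbf p_k,1)$ and define $r_k$ by $\pi r_k^2=|K_k|=\pi+|A_k|$. By construction,
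$$\big(K_k+B(0,\mu h)\big)\setminus K_{k+1}\subseteq B(\mathbf p_k,1+\mu h)\setminus B(\mathbf p_{k+1},1).\tag{8}$$

Let $l=\|\mathbf p_k-\mathbf p_{k+1}\|\le h$. In polar coordinates around $\mathbf p_{k+1}$, with the axis pointing to $\mathbf p_k$, the disk $B(\mathbf p_k,1+\mu h)$ extends at most to radius $1+\mu h+l\cos\theta$. The right side of (8) therefore has area at most $\int_{-\pi}^{\pi}(\mu h+l\cos\theta)_+\,d\theta+O(h^2)$. This integral is even and convex in $l$, so it is largest at $l=h$, where it equals
$$\big(2\mu(\pi-\alpha)+2\sigma\big)h=2\pi\mu R_*h.$$

The Brunn–Minkowski inequality [9] states that $|K+L|^{1/2}\ge|K|^{1/2}+|L|^{1/2}$ for nonempty compact planar sets. It gives $|K_k+B(0,\mu h)|\ge\pi(r_k+\mu h)^2$. Consequently, uniformly in $k$,
$$r_{k+1}^2\ge r_k^2+2\mu h(r_k-R_*)-O(h^2).$$
The right side increases with $r_k$ and is an Euler step, with local error $O(h^2)$, for the equation $\frac{d}{dt}r^2=2\mu(r-R_*)$. Hence $\liminf_{N\to\infty}r_N\ge r(t)$.

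Every point of $A_N$ is reached by an admissible path that stays at distance at least $1-2h$ from $P$. By the Arzelà–Ascoli theorem, the sets of endpoints of all such paths are compact and decrease to $A(t)$ as $h\downarrow0$. Thus $|A(t)|\ge\limsup_N|A_N|$, and the claim follows. ∎

### C. Phase III: The Final Run

For $q>1$, put $t_r=(q-1)/(1+\mu)$ and
$$R_1=1+t_r=\frac{\mu(d+1)}{1+\mu}.$$

**Lemma 7.** If $T\ge t_r$ and $R(T-t_r)\ge R_1$, then $M(T)\ge q$.

*Proof:* The unit disk around $\mathbf x_P(T-t_r)$ lies in $B(\mathbf x_P(T),R_1)$ and meets its boundary in at most one point. Suppose that $A(T-t_r)$ lay in the interior of the larger disk. Its union with the unit disk would then be a proper closed subset of the larger disk, with area less than $\pi R_1^2$. This contradicts the hypothesis.

So some point of $A(T-t_r)$ is at distance at least $1+t_r$ from $\mathbf x_P(T)$. Let $E$ run from there directly away from $\mathbf x_P(T)$. During $[T-t_r,T]$, $P$ is within $t_r$ of $\mathbf x_P(T)$, so no capture occurs. The final distance is at least $1+t_r+\mu t_r=q$. ∎

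### D. Combining the Phases

**Proposition 1.** If $d\ge D_+$, then $M(T)\ge\mu d$ for every path of $P$ and every $T\ge0$.

*Proof:* By Lemma 1(ii) it suffices to take $d=D_+$, and then $q>1$. By (2) we may assume $t_1<\infty$ and $T>t_1+(q-1)/(1-\mu)$. This means that $T-t_r>t_2$, where
$$t_2=t_1+\frac{2\mu(q-1)}{1-\mu^2}\ge d-1.$$
By Lemma 7, it remains to show that $R(t)\ge R_1$ for all $t\ge t_2$.

Apply Lemma 6 with $r(t_a)=R_a$, using (5) or (6). If $R_a>R_*$, then $r$ increases, and it is enough to have $r(t_2)\ge R_1$. Since $\frac{d}{dt}r^2\ge2\mu(R_a-R_*)$, one sufficient condition is
$$R_1^2-R_a^2\le2(R_a-R_*)\,\mu(t_2-t_a).\tag{9}$$
When $R_*<R_a<R_1$, integrating the equation for $r$ gives another:
$$R_1-R_a+R_*\ln\frac{R_1-R_*}{R_a-R_*}\le\mu(t_2-t_a).\tag{10}$$

*Case 1: $D_+<\rho^2$.* Here $d=1/(\pi\mu^2)+4/\mu$ and $\mu<1/4$. Use (5), and write $R_0=\mu t_a$. Then $t_2-t_a\ge d-1-t_a=R_0$. Also $R_1=R_0+2\mu/(1+\mu)$, so $R_1^2-R_a^2\le4\mu R_0/(1+\mu)$. By (7),
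$$(1+\mu)(R_0-R_*)\ge\frac1{\pi\mu}+4-\mu-(1+\mu)\Big(1+\frac1{\pi\mu}\Big)=3-2\mu-\frac1\pi>2.$$
Thus $R_a-R_*>2/(1+\mu)$, and (9) holds.

In the remaining cases $d=\rho^2$, and Lemma 5 covers $\rho\le4/3$. We have $R_1=(\rho^2+1)/(\rho+1)$, and (3) gives
$$\mu t_2\ge\sqrt{\rho^2+1}+\frac2{\rho+1}.\tag{11}$$
Differentiating (7) shows that $dR_*/d\rho=\sigma/\pi\in(0,1/\pi)$.

*Case 2: $d=\rho^2$ and $\rho\ge2.2$.* Use (5), for which $\mu t_a=\rho-1$. Then
$$R_1^2-R_a^2=\frac{(\rho-1)(3\rho+1)}{(\rho+1)^2},\qquad\mu(t_2-t_a)\ge\frac{\rho+3}{\rho+1}.$$
For $\rho\ge2.2$ we have $3\rho+1\le0.46(\rho+1)(\rho+3)$, so (9) follows from $R_a-R_*\ge0.23(\rho-1)$. At $\rho=2.2$ this holds because $1.562-1.274>0.276$. For larger $\rho$ it persists, because the derivative of $R_a-R_*$ exceeds $0.76-1/\pi>0.23$.

*Case 3: $d=\rho^2$ and $4/3\le\rho\le2.2$.* Use (6), for which $\mu t_a=\rho-1/\rho$ and $R_a=\sqrt{(\rho^2+\rho^{-2})/2}$. By (11),
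$$\mu(t_2-t_a)\ge L(\rho):=\sqrt{\rho^2+1}-\rho+\frac1\rho+\frac2{\rho+1}.$$
Appendix B shows that $R_*<R_a<R_1$ and that the left side of (10) is less than $L(\rho)$ throughout this interval. ∎

**Theorem 1.** Let $0<\mu<1$, $d\ge1$ and $n\ge1$, and let $P$ use arbitrary paths and measurement times.

(i) If $\mu^{n-1}d\ge D_+$, and in particular if $\mu^{n+1}d\ge1$, then $V_n(d)=\mu^nd$ and direct pursuit is optimal.

(ii) If $\mu^{n-1}d\le D_-$, then $V_n(d)=0$.

*Proof:* (i) Fix a strategy of $P$. Suppose that stage $k\le n$ starts at distance at least $\mu^{k-1}d$, which is at least $D_+$. The earlier readings determine the path and duration of this stage. By Proposition 1, $E$ can finish it uncaptured at distance at least $\mu^kd$. Induction gives $V_n(d)\ge\mu^nd$, and (1) gives equality.

(ii) After $n-1$ stages of direct pursuit, $E$ is captured or is within distance $D_-$. Apply Lemma 4 in the last stage. ∎

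Let $m(d)$ be the least number of measurements with which $P$ can force capture. The measurement that ends the game plays no part in capture, so $m(d)$ is the least $m\ge0$ with $V_{m+1}(d)=0$.

**Corollary 1.** For all $0<\mu<1$ and $d\ge1$,
$$k-1\le m(d)\le k,\qquad\text{where }k=\Big\lfloor\frac{\ln d}{\ln(1/\mu)}\Big\rfloor.$$
If $k\ge1$, then $m(d)=k-1$ when $\mu^{k-1}d\le D_-$, and $m(d)=k$ when $\mu^{k-1}d\ge D_+$.

*Proof:* We have $\mu^kd<1/\mu<D_-$, and $\mu^md\ge1/\mu^2\ge D_+$ for $m\le k-2$. All claims follow from Theorem 1. ∎

**Remark 1.** The upper bound $k$ is due to [4]. The corollary shows that sweeping can never save more than one measurement, and that for every $\mu$ it does save one at some distances.

**Remark 2.** The ratio $D_+/D_-$ tends to $1$ both as $\mu\to0$ and as $\mu\to1$. The exponent in the condition $\mu^{n+1}d\ge1$ cannot be lowered uniformly in $\mu$: for any $a<2$ we have $\mu^{-a}<D_-$ when $\mu$ is small.

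## VII. Nash Equilibrium

The response in Theorem 1 uses knowledge of the future path of $P$. We now let $E$ observe only the past locations of $P$ and the instants at which measurements are made. Both players may randomize independently, strategies are Borel measurable, and the payoff is $\mathbb E[J]$.

The fixed heading of [1] no longer gives an equilibrium, since a Pursuer who may turn would intercept it. Random headings appear in [4], where $E$ chooses between two directions. We use a continuum of headings, together with a random reduction of speed that is triggered when $P$ departs from direct pursuit.

Consider a stage starting at distance $x$. Divide lengths and times by $x$, and choose coordinates with $\mathbf x_E(0)=0$ and $\mathbf x_P(0)=-\mathbf e$, where $\mathbf e=(1,0)$. The function
$$\lambda(t)=t+\|\mathbf x_P(t)\|-1$$
measures the time that $P$ has lost relative to direct pursuit. It starts at $0$ and is nondecreasing and $2$-Lipschitz. Let $\tau$ be the first time at which $\lambda=\delta$, with $\tau=\infty$ if there is none.

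Let $\beta\in(0,\pi)$ solve $\sin\beta=\mu\beta$. $E$ draws a unit vector $\mathbf u$ whose angle is uniform on $[-\beta,\beta]$, so that $\mathbb E[\mathbf u]=\mu\mathbf e$. It also draws an independent $U$ uniform on $[0,1]$, and follows
$$\mathbf x_E(t)=\mu\big(t-\kappa U(t-\tau)_+\big)\mathbf u.\tag{12}$$
The constants $\delta,\kappa\in(0,1/2]$ are supplied by the next lemma. The rule uses only the past of $P$.

Let $X$ be the final distance of the stage in the original units, divided by $\mu x$, and computed as if the motion continued after a capture. Put $g=\mathbb E[X]-1$ and $Q=\min\{(X-1)^2,|X-1|\}$.

**Lemma 8.** There are constants $\delta,\kappa\in(0,1/2]$ and $x_0,C\ge1$, depending only on $\mu$, such that for $x\ge x_0$ and every path and duration chosen by $P$,
$$g\ge0,\qquad\mathbb E[Q]\le Cg,\qquad\mathbb E[X\mathbf 1_{\rm capture}]\le g/2.$$

*Proof:* See Appendix C. ∎

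Let $E$ use (12), with fresh random draws, in every stage that starts at distance at least $x_0$, and let it stand still in the other stages. We call this strategy *randomized evasion*.

**Theorem 2.** For every $\mu\in(0,1)$ there is a constant $Z$, independent of $n$ and $d$, with the following property. If $\mu^nd\ge Z$, then direct pursuit and randomized evasion form a Nash equilibrium of the $n$-stage game, with value $\mu^nd$.

*Proof:* Set
$$Z=16Cx_0,\qquad\chi(s)=(1-s)_+^2,\qquad\varphi(z)=z-4x_0\,\chi(z/Z).$$
On $[0,\infty)$ we have $\varphi(z)\le z$ and $\varphi'\ge1$. Moreover, $\varphi(z)\le0$ for $z\le x_0$, and $\varphi(z)=z$ for $z\ge Z$.

For $s>0$,
$$\chi(sX)-\chi(s)-s\chi'(s)(X-1)\le2sQ.\tag{13}$$
Indeed, $\chi'$ is $2$-Lipschitz with values in $[-2,0]$, so the left side is at most $\min\{s^2(X-1)^2,\,2s|X-1|\}$. This settles $s\le2$. For $s>2$ the left side equals $\chi(sX)\le\mathbf 1_{X<1/2}\le4Q$.

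For a stage with $x\ge x_0$ and any $z>0$, (13) and Lemma 8 give
$$\mathbb E[\varphi(zX)]\ge\varphi(z)+zg-\frac{8x_0z}{Z}\,\mathbb E[Q]\ge\varphi(z)+\frac{zg}2.$$
Since $\varphi(zX)\le zX$, the last inequality of Lemma 8 then yields
$$\mathbb E[\varphi(zX)\mathbf 1_{\text{no capture}}]\ge\varphi(z).\tag{14}$$

We claim that, with $k$ stages left and current distance $x$, randomized evasion earns at least $\varphi(\mu^kx)$ in expectation against every deterministic strategy of $P$. For $k=0$ this is the inequality $x\ge\varphi(x)$. Let $k\ge1$ and $z=\mu^kx$. If $z\le x_0$, the claim holds because $J\ge0$. Otherwise $x\ge x_0$. Unless capture occurs, the stage ends at distance $\mu xX$, and by induction the conditional expected payoff from there is at least $\varphi(zX)$. So (14) proves the claim.

It follows that $\mathbb E[J]\ge\varphi(\mu^nd)=\mu^nd$ against every deterministic strategy of $P$. By conditioning, the same holds against every randomized one. Together with (1), this shows that neither player gains by deviating. ∎

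## VIII. Conclusion

We analyzed the intermittent sensing game of [1] with arbitrary Pursuer paths and any number of measurements. When $\mu^{n-1}d\ge D_+$, straight-line pursuit is optimal among all strategies. When $\mu^{n-1}d\le D_-$, the Pursuer can force capture, including from distances at which straight-line pursuit fails. These bounds determine the required number of measurements to within one. When $\mu^nd$ is sufficiently large, the Stackelberg value is also attained in a Nash equilibrium. The value between the two thresholds, and the smallest possible constant $Z$ in Theorem 2, remain open.

## Appendix

### A. Proof of Lemma 4

Use polar coordinates around $\mathbf x_E(0)$. We say that $P$ *spirals* when its radial velocity is $\mu$ and its tangential velocity is $\sigma$. If the angle of $P$ gains at least $2\pi$ on that of $E$, then at some instant the players lie on a common ray from the origin. Their distance at that instant is the difference of their radii. By Lemma 1(i), it suffices to prove capture from a distance at least as large as each entry of $D_-$.

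*First entry.* Let $d=(1+\varepsilon)/\mu$. $P$ runs to the origin, and we restart the clock on its arrival. From then on, the radius of $E$ is at most $1+\varepsilon+\mu t$.

$P$ runs outward to radius $a_0=2\varepsilon/(1-\mu)=\frac12e^{-8\mu/\sigma}$. It then spirals, with radius $2\varepsilon+\mu t$, until its radius is $1/2$. The spiral lasts less than $1/(2\mu)$ and covers the angle $(\sigma/\mu)\ln(1/(2a_0))=8$.

An uncaptured Evader has radius at least $1/2$ during the spiral, so its angle changes by at most $1$. Since $8-1>2\pi$, the players lie on a common ray at some instant. Their distance is then at most $1-\varepsilon$, so capture occurs.

*Second entry.* If $\mu>1/(5\pi)$, this entry is less than $1/\mu$ and is already covered. Otherwise put $b=1/(\pi\mu)-1\ge4$. We prove capture from $d=b/\mu$, which exceeds the second entry.

Choose $w\in(1-\mu^2,1)$, and set $a=b-w$ and $t_s=2(1-\mu)/\mu$. $P$ first runs straight to radius $a$. This takes less than $d$ time units, so the radius of $E$ is at most $b$. Restart the clock and let $P$ spiral for time $t_s$. By Jensen's inequality, its angle advances by at least
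$$\frac{\sigma t_s}{a+\mu t_s/2}\ge\frac{\sigma t_s}{b}.$$

Suppose that the radius of $E$ at time $t_s$ exceeds $b-2w+\mu t_s$. Then for every $t\le t_s$ it lies in $[b-2w+\mu t,\ b+\mu t]$, and so within $w$ of the radius of $P$. It is also at least $b/2$, so the angle of $E$ changes by at most $2\mu t_s/b$. Thus $P$ gains an angle of at least
$$\frac{(\sigma-2\mu)t_s}{b}=2\pi\,\frac{(1-\mu)(\sigma-2\mu)}{1-\pi\mu}\ge2\pi\,\frac{1-3\mu}{1-\pi\mu}>2\pi,$$
where we used $\sigma\ge1-\mu^2$. Such an Evader is therefore captured.

$P$ now runs inward to radius $\gamma a$, for some $\gamma<1$. This takes $\mu t_s+(1-\gamma)a$ time units. Afterwards, an uncaptured Evader has radius at most
$$b-2w+2(1-\mu^2)+\mu(1-\gamma)a.$$
Since $w>1-\mu^2$, this is at most $\gamma b$ when $\gamma$ is close enough to $1$.

The configuration at the start of the spiral has now been reproduced at scale $\gamma$. $P$ repeats the maneuver with all lengths and times multiplied by $\gamma$, then by $\gamma^2$, and so on. After $j$ rounds the distance to an uncaptured Evader is at most $\gamma^j(a+b)$, which is less than $1$ for large $j$. ∎

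### B. The Inequality in Case 3 of Proposition 1

Primes denote derivatives in $\rho$. The function $R_1=\rho-1+2/(\rho+1)$ is convex. So is $R_a$, being the Euclidean norm of the vector $(\rho,1/\rho)/\sqrt2$, whose entries are positive and convex. The function $L$ is decreasing, and $0<R_*'<1/\pi$. Rounded to four decimals, the values we need are as follows.

| $\rho$ | $R_*$ | $R_a$ | $R_1$ | $R_a'$ | $R_1'$ | $L$ |
|---|---|---|---|---|---|---|
| 4/3 | 1.0507 | 1.0817 | 1.1905 | 0.4213 | 0.6327 | 1.9405 |
| 1.45 | 1.0765 | 1.1354 | 1.2663 | 0.4941 | 0.6668 | 1.8174 |
| 1.75 | 1.1507 | 1.3017 | 1.4773 | 0.6005 | 0.7355 | 1.5643 |
| 2.2 | 1.2740 | 1.5885 | 1.8250 | 0.6629 | 0.8047 | 1.2962 |

Let $[\rho_-,\rho_+]$ be an interval between consecutive rows. Since $R_a'(\rho_+)<R_1'(\rho_-)$, convexity shows that $R_1-R_a$ is increasing on it, and hence positive. For a constant $c>1$, put
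$$H=c(R_a-R_*)-(R_1-R_*),\qquad I=R_1-R_a+R_*\ln c.$$
On the interval, $I$ is increasing and $H'\ge cR_a'(\rho_-)-R_1'(\rho_+)-(c-1)/\pi$. The table gives the following bounds.

| interval | $c$ | $H(\rho_-)$ | $H'$ | $I(\rho_+)$ | $L(\rho_+)$ |
|---|---|---|---|---|---|
| $[4/3,\,1.45]$ | 4.6 | $>0.002$ | $>0.1$ | $<1.78$ | $>1.81$ |
| $[1.45,\,1.75]$ | 3.3 | $>0.002$ | $>0.1$ | $<1.55$ | $>1.56$ |
| $[1.75,\,2.2]$ | 2.2 | $>0.002$ | $>0.1$ | $<1.25$ | $>1.29$ |

Hence $H>0$ and $I<L$ throughout each interval. From $H>0$ we get $(c-1)(R_a-R_*)>R_1-R_a>0$, so $R_*<R_a<R_1$. We also get $(R_1-R_*)/(R_a-R_*)<c$. The left side of (10) is therefore less than $I$, and so less than $L$. ∎

### C. Proof of Lemma 8

We work in the scaled coordinates, where the capture radius is $\eta=1/x$. All constants depend only on $\mu$. The possible pairs $(t,\mathbf x_P(t))$ form the set
$$F=\{(t,\mathbf p):\|\mathbf p+\mathbf e\|\le t\},$$
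on which we regard $\lambda=t+\|\mathbf p\|-1$ as a function. It is nonnegative and has compact sublevel sets.

*Choice of $\delta$.* The zeros of $\lambda$ in $F$ are the points $(t,(t-1)\mathbf e)$ with $0\le t\le1$. At these points $\mu t\mathbf u\ne\mathbf p$ for every allowed $\mathbf u$, because $\beta<\pi$. By compactness, there is $\delta\in(0,1/2]$ such that
$$\|\mu t\mathbf u-\mathbf p\|\ge2\delta\quad\text{for all allowed }\mathbf u\text{ whenever }\lambda\le2\delta.\tag{15}$$

*The expected distance.* For $(t,\mathbf p)\in F$, put
$$\mathbf v=\mu t\mathbf u-\mathbf p,\qquad G=\mathbb E\|\mathbf v\|-\mu,\qquad\ell=t-1-\mathbf p\cdot\mathbf e\in[0,2t].$$
Since $\mathbb E[\mathbf u]=\mu\mathbf e$, we have $G=\mu\ell+\mathbb E\big[\|\mathbf v\|-\mathbf u\cdot\mathbf v\big]$. Since $\|\mathbf v\|\le2(1+t)$,
$$\|\mathbf v\|-\mathbf u\cdot\mathbf v\ge\frac{\|\mathbf v\|^2-(\mathbf u\cdot\mathbf v)^2}{4(1+t)}=\frac{(\mathbf u^\perp\cdot\mathbf p)^2}{4(1+t)}.$$
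The quadratic form $\mathbb E[(\mathbf u^\perp\cdot\mathbf p)^2]$ is positive definite, and $\ell\ge\ell^2/(2(1+t))$. With $S=\ell+\|\mathbf p\|$, we obtain a constant $c_1>0$ such that
$$G\ge\frac{c_1S^2}{1+t}.\tag{16}$$
Furthermore, $|t-1|\le S$ and $\lambda\le2S$. If $\lambda\ge\delta$, these give $1+t\le(1+4/\delta)S$. So there is $c_2>0$ such that
$$G\ge c_2(1+t)\quad\text{whenever }\lambda\ge\delta.\tag{17}$$
Fix $\kappa=\frac12\min\{\delta,c_2\}$, and assume $\eta\le\delta$.

*The probability of capture.* While $\lambda\le2\delta$ we have $t\le2$, so (12) differs from $\mu t\mathbf u$ by at most $2\kappa\le\delta$. By (15), capture is then impossible. As $\lambda$ is $2$-Lipschitz, no capture occurs before time $\tau+\delta/2$.

For a fixed path of $P$, the time $\tau$ is deterministic. At a time $t>\tau$, the angle of $E$ is uniform on an interval of length $2\beta$. Its radius is independent of the angle, is at least $\mu t/2$, and is uniform on an interval of length $\mu\kappa(t-\tau)$. The planar density of $\mathbf x_E(t)$ is therefore at most $1/(\beta\mu^2\kappa(t-\tau)^2)$.

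Let $s_j=\tau+\delta/2+j\eta$. A capture during $[s_j,s_{j+1}]$ requires the distance at time $s_j$ to be at most $3\eta$. Hence, uniformly over paths and durations,
$$\Pr(\text{capture})\le\frac{9\pi\eta^2}{\beta\mu^2\kappa}\sum_{j\ge0}\frac1{(\delta/2+j\eta)^2}\le c_3\eta.\tag{18}$$

*Durations $T\le\tau$.* There is no capture, $T\le2$, and $\mu g=G\ge0$, with $G$ evaluated at $(T,\mathbf p)=(T,\mathbf x_P(T))$. Also,
$$|X-1|\le|T-1|+\|\mathbf p\|/\mu\le2S/\mu.$$
By (16), $Q\le4S^2/\mu^2\le12g/(c_1\mu)$.

*Durations $T>\tau$.* By (17), $\mu g\ge G-\mu\kappa T\ge c_2(1+T)/2$. Both $X$ and $1$ are at most $2(1+T)/\mu\le4g/c_2$. Hence $Q\le|X-1|\le4g/c_2$, and (18) gives
$$\mathbb E[X\mathbf 1_{\rm capture}]\le4c_3\eta\,g/c_2.$$

The lemma follows with $C=\max\{1,\ 12/(c_1\mu),\ 4/c_2\}$ and $x_0=\max\{1/\delta,\ 8c_3/c_2\}$. ∎
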